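# Sequential Farkas lemmas with data-independent rates for hyperbolicity and semialgebraic cones

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The sequential Farkas lemma of Dinh and Mo certifies a consequence of a cone-convex system by a net of multipliers and a pointwise lower limit, with no estimate of the error. We show that for a closed convex semialgebraic cone there is a pointwise power rate that depends on the cone alone, however degenerate the convex data are. Suppose the cone is the hyperbolicity cone of a product of $m$ polynomials of total degree $r$, the decision space is $X$, and $d=\min\{\dim X,r-m\}\ge1$. Then multipliers of norm at most $n$ achieve, eventually at each point, any null sequence of errors $\rho_n$ with $n^{1/(2^d-1)}\rho_n\to\infty$. For products of semidefinite cones this condition is also necessary. The proof extends Sturm's error bound to hyperbolicity cones. We also characterize the rates of every finite-dimensional closed convex cone, exhibit one with no rate, and determine the closed convex cones in locally convex spaces for which a net makes the error vanish eventually.

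**Keywords:** *Farkas lemma, sequential Farkas lemmas, rate of convergence, hyperbolicity cones, error bounds.*

## INTRODUCTION

A Farkas lemma converts an implication between inequalities into a single inequality with a multiplier. For a cone-convex system the implication is

$$x\in C,\quad g(x)\in -K\ \Longrightarrow\ f(x)\ge\beta. \tag{i}$$

Exact multipliers are tied to qualification or closedness conditions; see [5], and [18] for a recent constructive treatment of linear conic systems without closedness. Asymptotic versions avoid such conditions [4, 11]. Dinh and Mo [6, Theorem 2] proved that, for feasible closed convex systems in locally convex spaces, (i) holds exactly when some net $(y_i^*)\subset K^+$ satisfies

$$f(x)+\liminf_i\,(y_i^*\circ g)(x)\ge\beta\qquad\forall x\in C. \tag{1}$$

This does not say how large a multiplier must be to reach a given accuracy. For affine data over symmetric cones, an answer follows from the error bounds of Sturm [20] and Lourenço [14]. For general convex data no power rate holds uniformly in $x$, even with one constraint. Indeed, if $C=[0,1]$, $f(x)=-x$ and $g(x)=x^k$, the best uniform error with a multiplier of size $n$ has order $n^{-1/(k-1)}$.

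In this paper we show that the pointwise inequality (1) behaves much better. Given numbers $\rho_n\ge0$ tending to $0$, we replace it by the following statement.

**(ii)** *There is a sequence $(y_n^*)\subset K^+$ with $\|y_n^*\|\le n$ such that each $x\in C$ has an index $n(x)$ with*
$$f(x)+(y_n^*\circ g)(x)\ge\beta-\rho_n\qquad\forall n\ge n(x).$$

The main result, Theorem 3, proves (i) ⇔ (ii) with an explicit rate for all hyperbolicity cones in Euclidean spaces. These include the second-order and semidefinite cones. The decision space is arbitrary, and neither closedness, semicontinuity nor feasibility of the data is assumed. The index $n(x)$ depends on the data, but the rate does not. Proposition 6 shows that the rate is optimal for products of semidefinite cones.

We then turn to general cones. Some restriction on $K$ is unavoidable (Example 10). Theorem 8 gives the exact one in finite dimensions, and Theorem 11 gives the exact one for zero error along nets in locally convex spaces. The last section treats sublinear-convex systems.

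## NOTATIONS AND PRELIMINARIES

All spaces are real. Let $K$ be a closed convex cone in a locally convex Hausdorff space $Y$, with dual cone $K^+$. As in [6], we adjoin to $Y$ a greatest element $\infty_K$, at which every functional takes the value $+\infty$. A *convex system over $K$* consists of:

- a vector space $X$, a convex set $C\subset X$ and a number $\beta$;
- a convex function $f:X\to\mathbb R\cup\{+\infty\}$;
- a $K$-convex map $g:X\to Y\cup\{\infty_K\}$.

The last condition means that $\operatorname{dom}g$ is convex and that
$$\mu g(x_1)+(1-\mu)g(x_2)-g(\mu x_1+(1-\mu)x_2)\in K$$
for $x_1,x_2\in\operatorname{dom}g$ and $0<\mu<1$.

Put $D=C\cap\operatorname{dom}f\cap\operatorname{dom}g$. Our multiplier inequalities are trivial outside $D$, so we assume $D\ne\emptyset$. The implication (ii) ⇒ (i) always holds, because $y^*\le0$ on $-K$ for $y^*\in K^+$.

A polytope is the convex hull of a nonempty finite set. The letter $c$ denotes positive constants that may change from line to line. For a nonempty finite set $F\subset D$ let
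$$P_F=\operatorname{conv}\{(g(x),f(x)-\beta):x\in F\}\subset Y\times\mathbb R.$$
A polytope $P\subset Y\times\mathbb R$ is *valid* if $s\ge0$ whenever $(y,s)\in P$ and $y\in-K$. By convexity, (i) implies that every $P_F$ is valid. When $Y$ is normed, define the nonincreasing function
$$E_P(t)=\max\Big\{0,\ \max_{(y,s)\in P}\big(-s-t\operatorname{dist}(y,-K)\big)\Big\},\qquad t>0.$$

A nonconstant homogeneous polynomial $p$ on a Euclidean space $Y$ is *hyperbolic* with respect to $e$ if $p(e)\neq0$ and, for every $y$, all roots of $t\mapsto p(te-y)$ are real. These roots are the *eigenvalues* of $y$. The *hyperbolicity cone* of $p$ consists of the points whose eigenvalues are all nonnegative. For example, the determinant gives the semidefinite cone $\mathbb S^r_+$. A product of $m$ hyperbolicity cones is the cone of a product of $m$ polynomials.

We use the following known results.

**(F1)** (Mazur–Orlicz; see [19].) If $\sigma$ is a finite sublinear function on a vector space and $B$ is a nonempty convex subset, there is a linear $v\le\sigma$ with $\inf_Bv=\inf_B\sigma$.

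**(F2)** (Hoffman [10].) In finite-dimensional normed spaces, let $P$ be a polytope, $B$ a polyhedron and $T$ a linear map with $P'=P\cap T^{-1}(B)\neq\emptyset$. Then $\operatorname{dist}(z,P')\le c\operatorname{dist}(Tz,B)$ for $z\in P$.

**(F3)** (Gårding [8]; see [1].) For a hyperbolic polynomial, the largest eigenvalue is a sublinear function. In particular, hyperbolicity cones are closed and convex.

**(F4)** (Helton–Vinnikov [9], in the form of [13].) Let $h(\xi,\zeta,t)$ be homogeneous of degree $k$, with $h(0,0,1)=1$ and only real roots in $t$ for all real $\xi,\zeta$. Then $h=\det(tI-\xi G_1-\zeta G_2)$ for some real symmetric $k\times k$ matrices $G_1,G_2$.

**(F5)** (See [2].) Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of one variable has a Puiseux expansion at $+\infty$; in particular, it is eventually zero or asymptotic to a nonzero multiple of a power of $t$.

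**Lemma 1** *Let $Y$ be normed, $P\subset Y\times\mathbb R$ a polytope and $\varepsilon\ge0$. Then $E_P(t)\le\varepsilon$ if and only if some $y^*\in K^+$ with $\|y^*\|\le t$ satisfies $s+\langle y^*,y\rangle\ge-\varepsilon$ on $P$.*

*Proof.* The linear minorants of the sublinear function $(y,s)\mapsto s+t\operatorname{dist}(y,-K)$ are exactly the functions $s+\langle y^*,y\rangle$ with $y^*\in K^+$ and $\|y^*\|\le t$. Apply (F1). ∎

The next lemma rests on the known structure of convex sets with convex complement [16]. A related passage from nets to sequences appears in [7].

**Lemma 2** *Let $Y$ be a finite-dimensional normed space, $\Omega=\{(g(x),f(x)-\beta):x\in D\}$, and $\tau_n\ge0$.*

(a) *Suppose that each $P_F$ satisfies $E_{P_F}(n)\le\tau_n$ for infinitely many $n$. Then $\Omega$ is covered by polytopes $P_1\subset P_2\subset\cdots$, each of which has the same property.*

(b) *Suppose that $\Omega$ is covered by polytopes $P_1\subset P_2\subset\cdots$, and that for each $j$ we have $E_{P_j}(n)\le\rho_n$ for all large $n$. Then (ii) holds.*

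*Proof.* (a) The pairs $i=(F,n)$ with $E_{P_F}(n)\le\tau_n$ form a directed set under the componentwise order. By Lemma 1, choose $y_i^*\in K^+$ with $\|y_i^*\|\le n$ such that
$$a_i(y,s):=s+\langle y_i^*,y\rangle+\tau_n\ge0\quad\text{on }P_F.$$
Take an ultrafilter $\mathcal U$ containing all tails of this directed set, and put $H=\{z:\{i:a_i(z)\ge0\}\in\mathcal U\}$. Then $\Omega\subset H$, and both $H$ and its complement are convex.

Any such subset of a finite-dimensional affine space is a countable union of polytopes. This is clear if it is empty or the whole space. Otherwise, a hyperplane separates it from its complement. The set is then the union of an open half-space and a subset of the hyperplane of the same kind, and induction on the dimension applies.

Let $P_j\subset H$ be the convex hull of the first $j$ of these polytopes. Since $P_j$ has finitely many vertices, the set of $i$ with $a_i\ge0$ on $P_j$ belongs to $\mathcal U$. It therefore contains pairs $(F,n)$ with arbitrarily large $n$, and Lemma 1 gives $E_{P_j}(n)\le\tau_n$ for these $n$.

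(b) Choose $N_1<N_2<\cdots$ with $E_{P_j}(n)\le\rho_n$ for $n\ge N_j$. For $N_j\le n<N_{j+1}$, take $y_n^*$ from Lemma 1 applied to $P_j$. Put $y_n^*=0$ for $n<N_1$. ∎

## SEQUENTIAL FARKAS LEMMA FOR SYSTEMS OVER HYPERBOLICITY CONES

In this section $Y$ is Euclidean and $p_1,\dots,p_m$ are hyperbolic with respect to the same $e$. The cone $K$ is the hyperbolicity cone of $p=p_1\cdots p_m$, and $r=\deg p$.

**Theorem 3 [Quantitative Farkas lemma 1]** *Consider any convex system over $K$, and let $d=\min\{\dim X,\ r-m\}$. Let $\rho_n\ge0$ tend to $0$. If $d\ge1$, assume that*
$$n^{\kappa}\rho_n\to\infty,\qquad\text{where }\kappa=\frac1{2^d-1}. \tag{2}$$
*Then (i) and (ii) are equivalent. If $d=0$, one may take $\rho_n=0$.*

*Proof.* Only [(i) ⇒ (ii)] needs proof. Consider the convex set
$$Q=\{(x,y,s):x\in D,\ y\in g(x)+K,\ s\ge f(x)-\beta\}.$$
By (i), every $(x',y',s')\in Q$ with $y'\in-K$ has $s'\ge0$. Apply Lemma 4 below to the polytope $\operatorname{conv}\{(x,g(x),f(x)-\beta):x\in F\}$. This gives
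$$s\ge-c\operatorname{dist}(y,-K)^{2^{-d}}$$
at those points of $P_F$ where the distance is small. Since $s$ is bounded on $P_F$, the inequality holds on all of $P_F$ after enlarging $c$. Hence
$$E_{P_F}(t)\le\sup_{u\ge0}\big(cu^{2^{-d}}-tu\big).$$
The right side is $O(t^{-\kappa})$ if $d\ge1$, and is eventually zero if $d=0$.

Apply Lemma 2(a) with $\tau_n=n^{-\kappa}\log n$ if $d\ge1$, and with $\tau_n=0$ if $d=0$. We obtain polytopes $P_j$.

If $d\ge1$, the function $E_{P_j}$ is semialgebraic and is at most $n^{-\kappa}\log n$ at infinitely many integers $n$. By (F5) it is $O(t^{-\kappa})$. If $d=0$, it is eventually zero by monotonicity. In both cases $E_{P_j}(n)\le\rho_n$ for all large $n$, and Lemma 2(b) gives (ii). ∎

For the next lemma, fix any norm on $X$ and put $\|(x,y,s)\|=\|x\|+\|y\|+|s|$. Statement (i) is not assumed.

**Lemma 4** *For every polytope $P\subset Q$ there are $c,\varepsilon_0>0$ with the following property. If $z=(x,y,s)\in P$ and $\operatorname{dist}(y,-K)\le\varepsilon_0$, then there is $z'=(x',y',s')\in Q$ with*
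$$y'\in-K,\qquad\|z-z'\|\le c\operatorname{dist}(y,-K)^{2^{-d}}.$$

*Proof.* For $J\subset\{1,\dots,m\}$, let $\nu_J(y)$ be the maximum of $0$ and the eigenvalues of $y$ for the polynomials $p_i$, $i\in J$. By (F3), $\nu_J$ is sublinear and hence Lipschitz. It vanishes on $-K$, and for $J=\{1,\dots,m\}$ it vanishes only there.

Call a nonempty convex set $R\subset Q$ *saturated* if $(x,y,s)\in R$ implies $(x,g(x),s)\in R$. For such $R$, let $D_R$ be its projection to $X$ and let $A$ be the linear span of its projection to $Y$. Thus $g(D_R)\subset A$. Let $k_i$ be the largest number of nonzero $p_i$-eigenvalues, counted with multiplicity, of a point of $A$. Put
$$\delta(R,J)=\min\Big\{\dim D_R,\ \sum_{i\in J}\max(k_i-1,0)\Big\}.$$

*Claim.* Let $R$ be saturated and $P\subset R$ a polytope. There is $c$ such that every $z=(x,y,s)\in P$ with $\nu_J(y)$ sufficiently small admits $z'\in R$ with
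$$\nu_J(y')=0,\qquad\|z-z'\|\le c\,\nu_J(y)^{2^{-\delta(R,J)}}.$$

The lemma follows by taking $R=Q$ and $J=\{1,\dots,m\}$, since then $\delta(R,J)\le d$ and $\nu_J\le c\operatorname{dist}(\cdot,-K)$.

We prove the claim by induction on $|J|+\dim A$. If $J=\emptyset$, take $z'=z$. In general, for $y\in A$ we have
$$p_i(te-y)=p_i(e)\,t^{\deg p_i-k_i}\,q_i(y,t).$$
Here $q_i$ is homogeneous of degree $k_i$, has only real roots in $t$, satisfies $q_i(0,1)=1$, and $q_i(\cdot,0)$ is not identically zero on $A$.

*The reduction step.* Suppose we have a polyhedral cone $B\subset A$, a set $J'\subset J$ and $\theta\in\{1,\frac12\}$ such that, with $R'=\{(x,y,s)\in R:y\in B\}$:

1. $\operatorname{dist}(y,B)\le c\,\nu_J(y)^\theta$ on $P$;
2. $\nu_{J'}=\nu_J$ on $B$, and either $J'\ne J$ or $B$ is a proper subspace of $A$;
3. if $R'\neq\emptyset$, then $R'$ is saturated and $\theta\,2^{-\delta(R',J')}\ge2^{-\delta(R,J)}$.

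Then the claim follows. If $P\cap R'=\emptyset$, property 1 and compactness bound $\nu_J$ away from zero on $P$, so there is nothing to prove. Otherwise, for $z\in P$ with $\nu_J(y)\le1$, (F2) gives $z_1\in P\cap R'$ with $\|z-z_1\|\le c\nu_J(y)^\theta$. Consequently $\nu_{J'}(y_1)\le c\nu_J(y)^\theta$. The induction hypothesis for $R'$, $J'$ and the polytope $P\cap R'$, applied at $z_1$, supplies $z'$.

Note that $\delta(R',J')\le\delta(R,J)$ always holds, so the inequality in property 3 is automatic when $\theta=1$.

*Case 1: $k_i\le1$ for some $i\in J$.* On $A$, the function $\nu_{\{i\}}$ is the positive part of a linear function. Take $B=\{y\in A:\nu_{\{i\}}(y)=0\}$, $J'=J\setminus\{i\}$ and $\theta=1$. Saturation follows from $\nu_{\{i\}}(g(x))\le\nu_{\{i\}}(y)$ for $y\in g(x)+K$.

From now on, $k_i\ge2$ for all $i\in J$. Let $q=\prod_{i\in J}q_i$, and let $\sigma(y)$ be the largest root of $q(y,\cdot)$. The polynomial $q$ is hyperbolic on $A\times\mathbb R$ with respect to $(0,1)$, so $\sigma$ is sublinear. On $A$ we have $\nu_J=\max(\sigma,0)$. In particular,
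$$\sigma(-w)\le0\qquad\forall w\in K\cap A. \tag{3}$$

*Case 2: some $z_0=(x_0,y_0,s_0)\in R$ has $\sigma(y_0)=-\eta<0$.* Put $\varepsilon=\nu_J(y)$ and $z'=(\eta z+\varepsilon z_0)/(\eta+\varepsilon)$. Then $\sigma(y')\le0$ and $\|z-z'\|\le c\varepsilon$, which proves the claim.

In the remaining cases $\sigma(y)\ge0$ on $R$. By (F1), there is a linear $v\le\sigma$ on $A$ with $v(y)\ge0$ on $R$.

*Case 3: $v\ne0$.* Take $B=\ker v$, $J'=J$ and $\theta=1$. Property 1 follows from $0\le v(y)\le\nu_J(y)$ on $P$. For $(x,y,s)\in R'$, saturation of $R$ and (3) give $0\le v(g(x))\le v(y)=0$. Thus $R'$ is saturated if nonempty.

*Case 4: $v=0$.* Now $\sigma\ge0$ on all of $A$. Take the subspace $B$ given by Lemma 5 below, $J'=J$ and $\theta=\frac12$. Properties 1 and 2 hold, because $P$ is bounded and $q(\cdot,0)\not\equiv0$ on $A$. By (3) and (4), $K\cap A\subset B$. Hence $R'$ is saturated if nonempty.

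It remains to show that $\delta(R',J)\le\delta(R,J)-1$. The product $\prod_{i\in J}q_i(\cdot,0)$ vanishes on $B$, so one factor vanishes identically on $B$. The corresponding $k_i\ge2$ therefore decreases, and so does the sum in the definition of $\delta$.

Let $\pi:A\to A/B$ be the quotient map. The convexity gaps of $g$ on $D_R$ lie in $K\cap A\subset B$, so $\pi\circ g$ is affine on $D_R$. Moreover $\pi(y)=\pi(g(x))$ on $R$, and these vectors span $A/B\ne\{0\}$. Thus $D_{R'}$ lies in the zero set of an affine map that does not vanish identically on $D_R$. If $\dim D_R$ is finite, it decreases too. This proves property 3. ∎

**Lemma 5** *Let $A$ be Euclidean. Let $q(y,t)$ be a nonconstant homogeneous polynomial on $A\times\mathbb R$ with $q(0,1)=1$ and only real roots in $t$. Suppose that its largest root $\sigma(y)$ is nonnegative for all $y\in A$. Then there is a subspace $B\subset A$ on which $q(\cdot,0)$ vanishes and such that*
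$$\operatorname{dist}(y,B)^2\le c\,\|y\|\,\sigma(y)\qquad\forall y\in A. \tag{4}$$

*Proof.* Let $W$ be the vector space of linear functionals $\varphi$ on $A$ satisfying $\varphi(y)^2\le c_\varphi\|y\|\sigma(y)$ for some constant $c_\varphi$. Let $B$ be their common kernel. A basis of $W$ gives (4). It suffices to find, for each $u$ with $q(u,0)\ne0$, some $\varphi\in W$ with $\varphi(u)=1$.

Let $\mu>0$ be the least modulus of a root of $q(u,\cdot)$. By (F3), $\sigma$ is sublinear, so $\sigma\le L\|\cdot\|$ for some $L>0$. For $t>0$ put
$$N_t(y)=t\sigma(y)+\|y\|/t.$$

*Step 1: a functional for each $t$.* Let $a-b=u$ and $\varepsilon=\sigma(a)+\sigma(b)$. By (F4),
$$q(\xi a+\zeta b,\lambda)=\det(\lambda I-\xi G_1-\zeta G_2)$$
with $G_1,G_2$ symmetric. The matrices $Z_j=\varepsilon I-G_j$ are positive semidefinite, with operator norm at most $2L(\|a\|+\|b\|)$. Since $\sigma(a+b)\ge0$, some unit vector $w$ satisfies
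$$\langle Z_1w,w\rangle+\langle Z_2w,w\rangle\le2\varepsilon.$$
The eigenvalues of $Z_2-Z_1=G_1-G_2$ are the roots of $q(u,\cdot)$. Using $\|Z_jw\|^2\le\|Z_j\|\langle Z_jw,w\rangle$, we get
$$\mu^2\le\|(Z_2-Z_1)w\|^2\le8L\varepsilon(\|a\|+\|b\|)\le2L\big(N_t(a)+N_t(b)\big)^2.$$

The seminorm $y\mapsto\inf\{N_t(a)+N_t(b):a-b=y\}$ is at most $N_t$, and its value at $u$ is therefore at least $\mu/\sqrt{2L}$. By the Hahn–Banach theorem there is a linear $\ell_t$ with
$$\ell_t(u)=1,\qquad|\ell_t(y)|\le\frac{\sqrt{2L}}{\mu}N_t(y)\quad\forall y\in A. \tag{5}$$

*Step 2: one functional for all $t$.* By (F5), we may choose $t\mapsto\ell_t$ semialgebraic and write
$$\ell_t=\varphi+\sum_{j=1}^lt^{a_j}\varphi_j+O(1/t)\qquad(t\to\infty),$$
with distinct nonzero exponents $a_j>-1$. Since $\ell_t(u)=1$, uniqueness of the expansion gives $\varphi(u)=1$.

Choose a polynomial $\sum_hb_h\xi^h$ that equals $1$ at $\xi=1$ and vanishes at every $\xi=2^{a_j}$. Then
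$$\sum_hb_h\,\ell_{2^ht}=\varphi+O(1/t).$$
Because $\sigma\ge0$, we have $N_{2^ht}\le2^hN_t$ and $\|y\|/t\le N_t(y)$. So (5) gives $|\varphi(y)|\le cN_t(y)$ for all $y$ and all $t\ge t_0$. For $0<t<t_0$ we have $|\varphi(y)|\le t_0\|\varphi\|N_t(y)$. Finally,
$$\inf_{t>0}N_t(y)=2\sqrt{\|y\|\sigma(y)},$$
so $\varphi\in W$. ∎

A single system shows that (2) cannot be weakened, even if the error may be multiplied by a constant depending on $x$. Its constraint is a variant of Sturm's example [20].

**Proposition 6** *Let $K=\mathbb S_+^{r_1}\times\dots\times\mathbb S_+^{r_m}$, with the Frobenius norm. Let $r=\sum r_i$, $1\le d\le r-m$ and $\kappa=1/(2^d-1)$. There is a feasible convex system satisfying (i), with $X=\mathbb R^d$, $C=[0,1]^d$, $\beta=0$, $g$ affine and $f$ continuous on $C$, and there is a finite set $V\subset C$, such that*
$$n^\kappa\min_{x\in V}\big(f(x)+(y_n^*\circ g)(x)\big)\to-\infty$$
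*for every sequence $(y_n^*)\subset K^+$ with $\|y_n^*\|\le n$ that satisfies (1).*

*Proof.* Partition $\{1,\dots,d\}$ into possibly empty sets $T_1,\dots,T_m$ with $|T_i|\le r_i-1$. With $x_0=0$, put
$$M_i(x)=\begin{pmatrix}1&(x_j)_{j\in T_i}^{\top}\\ (x_j)_{j\in T_i}&\operatorname{diag}(x_{j-1})_{j\in T_i}\end{pmatrix},$$
padded by an identity block to size $r_i$. Let $g=-(M_1,\dots,M_m)$, and let $f(x)=-\sqrt{x_d}$ on $C$ and $+\infty$ elsewhere. Feasibility forces $x_j^2\le x_{j-1}$ for all $j$. Hence the feasible set is $\{0\}$ and (i) holds.

Write $\mathcal L_n=f+y_n^*\circ g$ and $\varepsilon=n^{-1-\kappa}$. Define $x^n\in C$ by $x_j^n=\varepsilon^{2^{-j}}/d$ for $1\le j\le d$, so that $x_d^n=n^{-\kappa}/d$. We have $(x_j^n)^2/(x_{j-1}^n+\varepsilon)\le1/d$ for every $j$. By the Schur complement criterion, each $M_i(x^n)+\varepsilon I$ is positive semidefinite. Therefore
$$(y_n^*\circ g)(x^n)\le\sqrt r\,n\varepsilon=\sqrt r\,n^{-\kappa}.$$

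Let $V=\{0,1\}^{d-1}\times\{0\}$ and $V_\eta=\{0,1\}^{d-1}\times\{\eta\}$, where $0<\eta\le1$. For large $n$, the point $x^n$ is a convex combination of $V\cup V_\eta$ with total weight $\theta_n=n^{-\kappa}/(d\eta)$ on $V_\eta$. Average $\mathcal L_n$ with these weights. Since $g$ is affine,
$$(1-\theta_n)\min_V\mathcal L_n+\theta_n\min_{V_\eta}\mathcal L_n\le\Big(\sqrt r-\frac1{d\sqrt\eta}\Big)n^{-\kappa}.$$
By (1), $\liminf_n\min_{V_\eta}\mathcal L_n\ge0$. Thus $\limsup_nn^\kappa\min_V\mathcal L_n\le\sqrt r-1/(d\sqrt\eta)$. Let $\eta\to0$. ∎

**Remark 7** For these cones, Theorem 3 strengthens the conclusion of [6, Theorem 2] and assumes less of the data.

Lemma 4 also contains an error bound. If $C$ is a polytope, $g$ is affine and the system is feasible, take $f=0$, $\beta=0$ and $P=\{(x,g(x),0):x\in C\}$ to obtain
$$\operatorname{dist}\big(x,\,C\cap g^{-1}(-K)\big)\le c\operatorname{dist}(g(x),-K)^{2^{-d}}\qquad\forall x\in C.$$
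Bounds of this form are due to Sturm [20] for semidefinite cones and to Lourenço [14] for symmetric cones. Hyperbolicity cones are known to be amenable [15], but we know of no earlier proof of this exponent for them.

Our induction follows the facial reduction idea of Borwein and Wolkowicz [3], and it removes polyhedral factors without loss as in [14]. The additional ingredients are Lemma 5 and the dimension count for nonlinear $g$.

## SEQUENTIAL FARKAS LEMMAS FOR GENERAL K-CONVEX SYSTEMS

For any closed convex cone in finite dimensions, the attainable rates are already determined by affine systems on polytopes.

**Theorem 8 [Quantitative Farkas lemma 2]** *Let $K$ be a closed convex cone in a normed space $Y$, and let $\rho_n\ge0$ tend to $0$. If $\dim Y<\infty$, the following statements are equivalent:*

(A) *Every convex system over $K$ that satisfies (i) satisfies (ii).*

(B) *Every valid polytope $P\subset Y\times\mathbb R$ satisfies $E_P(n)\le\rho_n$ for all large $n$.*

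*In any dimension, (B) and (i) give nets $n_i\to\infty$ and $(y_i^*)\subset K^+$ with $\|y_i^*\|\le n_i$ such that, for each $x\in C$, eventually $f(x)+(y_i^*\circ g)(x)\ge\beta-\rho_{n_i}$.*

*Proof.* [(A) ⇒ (B)] Take $C=P$, $g(y,s)=y$, $f(y,s)=s$ and $\beta=0$. For large $n$, the inequality in (ii) holds at all vertices of $P$, and hence on $P$. Apply Lemma 1.

[(B) ⇒ (A)] Under (i), every $P_F$ is valid, so Lemma 2(a) applies with $\tau_n=\rho_n$. Each resulting $P_j$ is valid, since $E_{P_j}(n)\le\rho_n$ infinitely often and $\rho_n\to0$. Now use (B) and Lemma 2(b).

For the last assertion, use the net indexed by the pairs $(F,n)$ in the proof of Lemma 2(a). Its construction does not require $\dim Y<\infty$. ∎

**Corollary 9** *For each closed convex semialgebraic cone $K$ in a Euclidean space there is $\kappa_K>0$ such that (i) ⇔ (ii) holds with $\rho_n=n^{-\kappa_K}$ for all convex systems over $K$.*

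*Proof.* Let $N=\dim Y+2$. By Carathéodory's theorem, it suffices to check (B) for valid polytopes $P=\operatorname{conv}\{z_1,\dots,z_N\}$. For these, compactness gives $E_P(t)\to0$.

The graph of $(z_1,\dots,z_N,t)\mapsto E_P(t)$ is described by sign conditions on finitely many polynomials. Let $\Delta$ be the sum of their degrees. Fix the $z_j$, and let $h(t,u)$ be the product of those polynomials that do not become identically zero. The graph of $E_P$ has empty interior, so $h(t,E_P(t))=0$.

If $E_P$ is not eventually zero, then $E_P(t)\sim ct^{-a}$ with $a>0$. Two distinct monomials of $h$ must have the same order along this graph, which forces $a\ge1/\Delta$. Thus $\kappa_K=1/(2\Delta)$ works. ∎

**Example 10** *There is a closed convex cone in $\mathbb R^3$ for which (A) fails for every null sequence $(\rho_n)$.*

Let $\Gamma\subset[0,1]$ be the Cantor set, $\chi$ the Cantor function, and $\phi(x)=\int_0^x\chi$. Let $-K$ be the cone generated by the compact convex set
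$$\{(x,h,1):0\le x\le1,\ \phi(x)\le h\le1\}.$$
Given $(\rho_n)$, let $U_N$ consist of those $a\in\Gamma$ for which
$$u-nu\big(\chi(a+u)-\chi(a)\big)>\rho_n\quad\text{for some }n\ge N\text{ and }0<u<1-a.$$
This set is open in $\Gamma$. It contains all left endpoints of gaps, so it is dense. By Baire's theorem, some $a\in\bigcap_NU_N$ is not a left endpoint of a gap. For this $a$ we have $\chi(a+u)>\chi(a)$ whenever $0<u\le1-a$.

On $C=[0,1-a]$, put $f(u)=-u$, $g(u)=(a+u,\ \phi(a)+\chi(a)u,\ 1)$ and $\beta=0$. Only $u=0$ is feasible, so the segment $P=\{(g(u),f(u)):u\in C\}$ is valid. However,
$$\operatorname{dist}(g(u),-K)\le u\big(\chi(a+u)-\chi(a)\big).$$
Hence $E_P(n)>\rho_n$ for infinitely many $n$, and (B) fails.

We next determine, in the generality of [6], when the limit in (1) can be dispensed with.

**Theorem 11 [Eventually exact Farkas lemma]** *For a closed convex cone $K$ in a locally convex Hausdorff space $Y$, the following statements are equivalent:*

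(A₀) *Every convex system over $K$ that satisfies (i) has a net $(y_i^*)\subset K^+$ such that, for each $x\in C$, eventually $f(x)+(y_i^*\circ g)(x)\ge\beta$.*

(B₀) *The set $K+Z$ is closed for every finite-dimensional subspace $Z\subset Y$.*

*Proof.* [(A₀) ⇒ (B₀)] Suppose $w\in\operatorname{cl}(K+Z)\setminus(K+Z)$. On $C=X=Z\times\mathbb R$, put $g(z,t)=z-tw$, $f(z,t)=-t$ and $\beta=0$. Then (i) holds. Applying (A₀) at a basis of $X$ and its negatives gives $y^*\in K^+$ with $f+y^*\circ g=0$. So $y^*$ vanishes on $Z$ and $\langle y^*,w\rangle=-1$. This contradicts $w\in\operatorname{cl}(K+Z)$.

[(B₀) ⇒ (A₀)] First, (B₀) passes to the cone $K\times\{0\}$ in $Y\times\mathbb R$. Indeed, its sum with a finite-dimensional subspace has the form $(K+Z)\times\{0\}$ or $\{(y,s):y-sa\in K+Z\}$.

Next, if a convex cone $M$ has property (B₀), so does $M+\mathbb R_+a$. To see this, put $M'=M+Z$. If $-a\in M'$, then $M'+\mathbb R_+a=M'+\mathbb Ra$ is closed. Otherwise, let $w_i+t_ia$ converge, with $w_i\in M'$ and $t_i\ge0$. No subnet of $(t_i)$ tends to $\infty$, since this would give $w_i/t_i\to-a$. So a subnet of $(t_i)$ converges, and the limit of $w_i+t_ia$ lies in $M'+\mathbb R_+a$.

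It follows that, for each finite $F\subset D$, the cone
$$M_F=K\times\mathbb R_++\sum_{x\in F}\mathbb R_+\big(g(x),f(x)-\beta\big)$$
is closed. By (i) and convexity, $(0,-1)\notin M_F$. Separation gives $y_F^*\in K^+$ with $f+y_F^*\circ g\ge\beta$ on $F$. Order the sets $F$ by inclusion. ∎

**Remark 12** By Mirkil's theorem [17], a convex cone in finite dimensions has all its linear images closed exactly when it is polyhedral. In finite dimensions, therefore, (B₀) means that $K$ is polyhedral. Eventual exactness in that case is essentially lexicographic separation [16].

In infinite dimensions, (A₀) holds whenever $K$ has an interior point and all its finite-dimensional sections are polyhedral. To see this, find an exact multiplier for $P_F$ on a finite-dimensional subspace containing $g(F)$ and an interior point of $K$, and extend it positively by Krein's extension theorem. The epigraph of the norm of $c_0$ is such a cone [12].

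## SEQUENTIAL FARKAS LEMMA FOR SUBLINEAR-CONVEX SYSTEMS

We finish by applying the reduction to cone-convex systems used in [6, Theorem 4]. The strict feasibility condition of that theorem is not needed for the statement below.

Let $S:Y\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and sublinear, with $S(0)=0$. Let $g$ be $S$-convex, that is, convex with respect to the cone $\{y:S(-y)\le0\}$. Let $C$, $f$ and $\psi:\mathbb R\to\mathbb R\cup\{+\infty\}$ be convex.

**Theorem 13 [Quantitative Farkas lemma 3]** *Suppose that $Y$ is Euclidean and that $\operatorname{epi}S$ is the hyperbolicity cone of a product of $m$ hyperbolic polynomials of total degree $r$. Let $(\rho_n)$ be as in Theorem 3 for $d=\min\{\dim X+1,\ r-m\}$. Then the following statements are equivalent:*

(a) *If $x\in C$, $\alpha\ge0$ and $S(g(x))\le\alpha$, then $f(x)+\psi(\alpha)\ge0$.*

(b) *There are $y_n^*\in Y^*$ and $\gamma_n\ge0$, with $y_n^*\le\gamma_nS$ on $\operatorname{dom}S$ and $\|(y_n^*,\gamma_n)\|\le n$, such that for each $(x,\alpha)\in C\times\mathbb R_+$, eventually*
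$$f(x)+\psi(\alpha)+(y_n^*\circ g)(x)-\gamma_n\alpha\ge-\rho_n.$$

*If instead $Y$ is locally convex Hausdorff and $\operatorname{epi}S$ satisfies (B₀), the equivalence holds with nets, without the norm bound, and with error zero.*

*Proof.* Put $\tilde K=-\operatorname{epi}S$, $\tilde C=C\times\mathbb R_+$, $\tilde g(x,\alpha)=(g(x),\alpha)$ for $x\in\operatorname{dom}g$, and $\tilde f(x,\alpha)=f(x)+\psi(\alpha)$. The map $\tilde g$ is $\tilde K$-convex, and (a) is statement (i) for this system with $\beta=0$. Moreover,
$$\tilde K^+=\{(y^*,-\gamma):\gamma\ge0,\ y^*\le\gamma S\text{ on }\operatorname{dom}S\}.$$
The negative of a hyperbolicity cone is the hyperbolicity cone of the same polynomial with respect to $-e$. Now apply Theorem 3 in the first case and Theorem 11 in the second. ∎

For example, one has $d\le1$ when $S$ is a Euclidean norm, and $d\le N-1$ when $S$ is the largest eigenvalue of a symmetric $N\times N$ matrix. When $S$ is the norm of $c_0$, the error is eventually zero along a net.
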